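\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rms}[1]{\left\lVert#1\right\rVert_{\mathrm{rms}}}
\newcommand{\ssgd}{\sigma_{\mathrm{SGD}}}
\newcommand{\sone}{\sigma_{\mathrm{ONE}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Convergence of SGD with Arbitrary Data Orders\\
for Non-Convex Smooth Functions}
\author{Claude}
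\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koloskova, Doikov, Stich and Jaggi proved a convergence rate for SGD on
non-convex smooth functions that holds for every order of the data and allows
stepsizes independent of the size of the training set. Their proof follows a
periodically restarted virtual sequence and takes several pages.

We prove their theorem in full in under a page, using only the triangle
inequality and the descent inequality for smooth functions. The key step is to
factor a difference of two squares, which bounds the gradients at all iterates
of a period at once. The proof also gives a smaller constant and a wider range
of parameters.
\end{abstract}

\section{Introduction}

Consider the task of minimizing an average of $n$ smooth, possibly non-convex
functions,
\begin{equation}\label{eq:problem}
  \min_{\xx\in\R^d}\Big[f(\xx):=\frac1n\sum_{i=1}^n f_i(\xx)\Big],
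\end{equation}
by a method that uses one of them per iteration:
\begin{equation}\label{eq:algo}
  \xx_{t+1}=\xx_t-\gamma\nabla f_{i_t}(\xx_t).
\end{equation}
With independent uniform indices $i_t\in[n]:=\{1,\dots,n\}$ this is stochastic
gradient descent (SGD), and its analysis takes a few lines. For cyclic or
shuffled indices that analysis breaks down, because an individual step is
biased. Errors cancel only over many consecutive steps.

\citet[Theorem~5.1]{koloskova24} showed that it is enough to measure this
cancellation over periods of $\tau=\Theta(1/(L\gamma))$ steps, where $L$ is the
smoothness constant. If $\sigma_\tau^2$ bounds the mean square of the gradient
errors accumulated within a period, and $F_0=f(\xx_0)-\inf f$, then
\begin{equation}\label{eq:original}
  \frac1T\sum_{t=0}^T\E\norm{\nabla f(\xx_t)}^2
  \le\cO\Big(\frac{F_0}{\gamma T}+L^2\gamma^2\sigma_\tau^2\Big)
\end{equation}
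for any deterministic or random order. For incremental gradient, this removes a
factor $n$ from the optimization term of earlier rates.

Our aim is a proof of \eqref{eq:original} that is nearly as short as the one for
independent sampling. We describe a period by three numbers, all in root mean
square: the gradient norm $G$ at its first point, the largest drift $D$ from
that point (multiplied by $L$), and the noise level $\nu=\sigma_\tau/\tau$.
Every gradient in the period has size at most $M=G+D$. The expected decrease of
$f$ over the period is at least $\gamma\tau/2$ times
\[
  G^2-(D+\nu)^2=(M+\nu)(M-\nu-2D).
\]
The triangle inequality gives $D\le(M+\nu)/8$, so this product is at least
$\frac12M^2-\frac32\nu^2$. Summing over the iterations proves the theorem.

In summary:
\begin{itemize}
  \item We give a complete proof of \eqref{eq:original} under the original
  hypotheses (Appendix~\ref{app:proofs}). It needs no auxiliary sequence and no
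  separate lemma on the drift (see Table~\ref{tab:proofs}).
  \item The proof yields the explicit bound
  $4F_0/(\gamma(T+1))+3\sigma_\tau^2/\tau^2$ for every $T$ and every period
  length $\tau\le1/(8L\gamma)$.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{l|ccc}
\toprule
 & \citet{koloskova24} & Epoch-wise proofs & This work\\
\midrule
Data orders & arbitrary & zero or small bias per epoch & arbitrary\\
Iterates covered & all & epoch boundaries & all\\
Auxiliary sequence & virtual, with restarts & none & none\\
Separate drift estimate & yes & yes & no\\
\bottomrule
\end{tabular}
\caption{Scope and ingredients of the proofs. The middle column refers to
\citet{mishchenko20,mohtashami22,li25}. In our proof the drift enters through
the single inequality \eqref{eq:drift}, which is never solved for $D$.}
\label{tab:proofs}
\end{table}

\section{Related work}

Two lines of argument are relevant. The original proof belongs to the first,
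and ours to the second.

\paragraph{Virtual sequences.}
Perturbed iterate analysis \citep{mania17} studies an auxiliary sequence in
place of the true iterates. \citet{koloskova23} reset this sequence about every
$1/(L\gamma)$ steps to treat linearly correlated noise, and
\citet{koloskova24} extended the technique to prove \eqref{eq:original}.
Restarted sequences have recently been used for asynchronous SGD as well
\citep{otsuka26}. The theorem, the quantity $\sigma_\tau$ and the examples in
the present paper are all taken from \citet{koloskova24}. Theirs is the only
earlier proof of the theorem in full generality that we know.

\paragraph{Many steps as one inexact gradient step.}
Viewing a pass over the data as one gradient step with an error is classical
\citep{bertsekas00}, and underlies the non-convex rates of \citet{mishchenko20}
and \citet{nguyen21}. The closest work to ours is that of \citet{lu22a} and
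\citet{mohtashami22}, who bound this error through partial sums of gradient
errors evaluated at the start of a block. We borrow this decomposition. The
former require the average error to decay with the length of the window, for
every starting time. The latter require the average error over a block to be at
most $\frac12\norm{\nabla f(\xx)}$ at every $\xx$, and bound gradients at block
boundaries. Neither condition is available in \eqref{eq:original}.
\citet{wang22} use windows in a similar way for federated learning.

\paragraph{Maximal drift.}
Tracking the largest distance from the start of a block is also a known device.
It is used along each trajectory by \citet{lu22b} and \citet{li25} for
permutations. \citet{qiu24} use it for momentum SGD with martingale noise, on
windows of total stepsize $\Theta(1/L)$, and they bound the gradients inside a
window by the pathwise analogue of $G+D$. Our contribution is the way these
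ingredients are combined, which we explain in Section~\ref{sec:why}.

\section{The Algorithm}

We run \eqref{eq:algo} from a fixed point $\xx_0$ with a constant stepsize
$\gamma>0$. The sequence $(i_0,\dots,i_T)$ may have any distribution on
$[n]^{T+1}$. This set is finite, so all expectations below are finite sums. The
following orders will serve as illustrations.

\begin{example}[SGD]\label{ex:sgd}
The indices are independent and uniform on $[n]$.
\end{example}

\begin{example}[Incremental Gradient (IG) and Single Shuffle (SS)]\label{ex:ig}
One permutation of $[n]$ is repeated in every epoch of $n$ steps. It is
prescribed for IG and random for SS.
\end{example}

\begin{example}[Random Reshuffling (RR)]\label{ex:rr}
Each epoch uses a fresh random permutation.
\end{example}

\begin{example}[Single Function]\label{ex:one}
The method uses only $f_1$, that is, $i_t=1$ for all $t$.
\end{example}

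\section{Assumptions}

We keep the setting of \citet{koloskova24}. Write $f^\star=\inf f$ and
$F_0=f(\xx_0)-f^\star$. We take $f^\star$ to be finite, since otherwise there is
nothing to prove.

\begin{assumption}\label{as:smooth}
For all $i\in[n]$ and $\xx,\yy\in\R^d$, we have
$\norm{\nabla f_i(\xx)-\nabla f_i(\yy)}\le L\norm{\xx-\yy}$.
\end{assumption}

By averaging, $\nabla f$ is $L$-Lipschitz too.

\subsection{Quantifying the data orders}

Given an integer $\tau\ge1$, \emph{period} $k$ consists of the times
$t\in\{0,\dots,T\}$ with $\lfloor t/\tau\rfloor=k$.

\begin{definition}[Sequence variance; {\citealp[Definition~4.2]{koloskova24}}]
\label{def:sigma}
We denote by $\sigma_\tau\ge0$ a constant such that, for every $\xx\in\R^d$,
every $k$ and every time $t$ in period $k$, almost surely
\[
  \E\bigg[\Big\lVert\sum_{s=k\tau}^{t}
  \big(\nabla f_{i_s}(\xx)-\nabla f(\xx)\big)\Big\rVert^2
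  \;\bigg|\; i_0,\dots,i_{k\tau-1}\bigg]\le\sigma_\tau^2 .
\]
\end{definition}

Table~\ref{tab:sigmas} lists admissible values for our examples, in terms of
\[
  \ssgd^2:=\sup_{\xx}\frac1n\sum_{i=1}^n\norm{\nabla f_i(\xx)-\nabla f(\xx)}^2,
  \qquad
  \sone^2:=\sup_{\xx}\norm{\nabla f_1(\xx)-\nabla f(\xx)}^2 .
\]
These two quantities are used only for the examples.

\begin{table}[t]
\centering
\begin{tabular}{l|c}
\toprule
Order & Admissible $\sigma_\tau^2$\\
\midrule
SGD, Ex.~\ref{ex:sgd} & $\tau\ssgd^2$\\
IG and SS, Ex.~\ref{ex:ig} & $\min\{\tau,n\}\,n\ssgd^2$\\
RR, Ex.~\ref{ex:rr} & $4\min\{\tau,n\}\,n\ssgd^2$\\
Single function, Ex.~\ref{ex:one} & $\tau^2\sone^2$\\
\bottomrule
\end{tabular}
\caption{The bounds of \citet{koloskova24} on the sequence variance. They are
verified in Appendix~\ref{app:table}.}
\label{tab:sigmas}
\end{table}

\section{Main theorem}

We prove the result in the following explicit form.

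\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:smooth} holds. Let $\gamma>0$ and the integer
$\tau\ge1$ satisfy $L\gamma\tau\le\frac18$, and let $\sigma_\tau$ be as in
Definition~\ref{def:sigma}. Then, for any $T\ge0$, the iterates of
\eqref{eq:algo} satisfy
\begin{equation}\label{eq:main}
  \frac1{T+1}\sum_{t=0}^T\E\norm{\nabla f(\xx_t)}^2
  \le\frac{4F_0}{\gamma(T+1)}+\frac{3\sigma_\tau^2}{\tau^2}.
\end{equation}
In particular, \eqref{eq:main} holds for $\gamma\le\frac1{8\sqrt3L}$ and
$\tau=\big\lfloor\frac1{8\sqrt3L\gamma}\big\rfloor$, and its last term is then
at most $2304\,L^2\gamma^2\sigma_\tau^2$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The parameters in the last sentence
are exactly those of \citet[Theorem~5.1]{koloskova24}. For $T\ge1$, multiplying
by $(T+1)/T\le2$ gives their conclusion \eqref{eq:original}. Nothing is lost in
the constants: their proof gives the same first term as \eqref{eq:main}, and
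$4\cdot2633=10532$ in place of $2304$.

\subsection{Comparison to the prior proofs}\label{sec:why}

The original proof first bounds the distance between the real and virtual
sequences, by solving a recursion for the sum of squared drifts. It then derives
one descent inequality for ordinary steps and another for restarts. The second
has five terms to estimate, and one of them must be spread back over the
preceding period. All of this disappears when $f$ is compared only at the ends
of periods.

One could try to reach the theorem by adapting an epoch-wise proof. This would
mean solving for the drift in terms of the initial gradient and the noise,
inserting the result into the descent inequality, and using it a second time to
pass to the inner iterates. An incomplete last period would also need its own
estimate. Three choices let us skip these stages.

\begin{enumerate}
  \item \emph{We estimate $M=G+D$ instead of $G$.} The number $M$ already bounds
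  the gradients at the inner iterates. Moreover, $M+\nu$ is both a factor of
  $G^2-(D+\nu)^2$ and, up to the constant $L\gamma\tau$, the bound on $D$ that
  the triangle inequality provides. The three stages thus collapse into the one
  line \eqref{eq:squares}.

  \item \emph{We take expectations before maxima.} Definition~\ref{def:sigma}
  bounds the largest mean square of a partial sum. A pathwise maximal drift
  would call for the mean square of the largest partial sum. In the
  root-mean-square norm the hypothesis applies as it stands, and random orders
  cost no more work than deterministic ones.

  \item \emph{We charge the last period to the remaining gap $f-f^\star$.} It
  then obeys the same inequality as the other periods, however short it is. This
  also covers $T<\tau$.
\end{enumerate}

\subsection{Implications for the Special Cases}

The rates of \citet{koloskova24} follow by inserting Table~\ref{tab:sigmas} into
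\eqref{eq:main}. Take $\gamma\le\frac1{8L}$ and
$\tau=\lfloor\frac1{8L\gamma}\rfloor$, so that $1/\tau\le16L\gamma$.

\paragraph{SGD, Ex.~\ref{ex:sgd}.}
The last term of \eqref{eq:main} is at most $48L\gamma\ssgd^2$, as in the usual
analysis of SGD up to a constant factor.

\paragraph{IG, SS and RR, Ex.~\ref{ex:ig} and \ref{ex:rr}.}
The last term is $\cO(\min\{L^2\gamma^2n^2,\,L\gamma n\}\,\ssgd^2)$. For
$F_0,\ssgd,T>0$, choose
\[
  \gamma=\min\bigg\{\frac1{8L},\;
  \max\Big\{\Big(\frac{F_0}{L^2n^2\ssgd^2T}\Big)^{1/3},
            \Big(\frac{F_0}{Ln\ssgd^2T}\Big)^{1/2}\Big\}\bigg\}.
\]
Both terms of \eqref{eq:main} are then $\cO(F_0/(\gamma T))$, which is
\[
  \cO\bigg(\frac{LF_0}{T}+
  \min\Big\{\Big(\frac{LF_0n\ssgd}{T}\Big)^{2/3},
            \Big(\frac{LF_0n\ssgd^2}{T}\Big)^{1/2}\Big\}\bigg).
\]

\paragraph{Single Function, Ex.~\ref{ex:one}.}
The last term is $3\sone^2$. The example in \citet[Appendix~D]{koloskova24}
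shows that this is nearly sharp. Let $f_1(x)=\frac12(x-1)^2$,
$f_2(x)=\frac12(x+1)^2$ and $x_0=1$. The iterates never move, so the left side
of \eqref{eq:main} equals $1$ for all $T$, while $\sigma_\tau=\tau$ is
admissible. Hence the constant $3$ cannot be replaced by any number below
$1$.\footnote{The final display in the proof of \citet{koloskova24} has an extra
factor $\tau/T$ in the noise term. This example shows that it is a misprint. It
appears neither in their theorem nor in the preceding step of their proof.}

\section{Conclusion}

The convergence theorem for SGD with arbitrary data orders follows from one
descent inequality per period. Once the drift is measured in root mean square
and added to the initial gradient norm, a difference of squares controls every
iterate of the period. This recovers the theorem of \citet{koloskova24} and its
consequences by an argument short enough to teach alongside the standard
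analysis of SGD.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Useful inequalities}

We use two textbook facts. First, the root-mean-square norm
$\rms{\uu}:=(\E\norm{\uu}^2)^{1/2}$ of random vectors satisfies the triangle
inequality. Second, if $\nabla f$ is $L$-Lipschitz, then
$f(\yy)\le f(\xx)+\langle\nabla f(\xx),\yy-\xx\rangle+\frac L2\norm{\yy-\xx}^2$
for all $\xx,\yy$ \citep[Lemma~1.2.3]{nesterov18}. For $0<h\le1/L$, replacing
$L$ by $1/h$ and completing the square gives
\begin{equation}\label{eq:descent}
  f(\xx)-f(\yy)\ge\frac h2\norm{\nabla f(\xx)}^2
  -\frac1{2h}\norm{\xx-\yy-h\nabla f(\xx)}^2 .
\end{equation}

\subsection{Main Lemma}

Put $h=\gamma\tau$, $\nu=\sigma_\tau/\tau$ and $K=\lfloor T/\tau\rfloor$. Let
$\Delta_k=\E f(\xx_{k\tau})-\E f(\xx_{(k+1)\tau})$ for $k<K$, and let
$\Delta_K=\E f(\xx_{K\tau})-f^\star$.

\begin{lemma}\label{lem:main}
In the setting of Theorem~\ref{thm:main}, every time $t$ in period $k$ satisfies
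\[
  \E\norm{\nabla f(\xx_t)}^2\le\frac{4\Delta_k}{h}+3\nu^2 .
\]
\end{lemma}

\begin{proof}
Let $r=k\tau$, let $j$ range over $r\le j\le\min\{r+\tau,T\}$, and set
\[
  G=\rms{\nabla f(\xx_r)},\qquad
  D=L\max_j\rms{\xx_r-\xx_j},\qquad
  M=G+D .
\]
By smoothness $\rms{\nabla f(\xx_t)}\le M$, so it suffices to bound $M^2$. From
\eqref{eq:algo},
\[
  \xx_r-\xx_j-\gamma(j-r)\nabla f(\xx_r)
  =\gamma\sum_{s=r}^{j-1}\big(\nabla f_{i_s}(\xx_s)-\nabla f_{i_s}(\xx_r)\big)
  +\gamma\sum_{s=r}^{j-1}\big(\nabla f_{i_s}(\xx_r)-\nabla f(\xx_r)\big).
\]
The first sum has at most $\tau$ terms, each of rms norm at most $D$. The second
sum has rms norm at most $\sigma_\tau$ by Definition~\ref{def:sigma}, because
$\xx_r$ is a fixed vector once we condition on $i_0,\dots,i_{r-1}$. Hence
\begin{equation}\label{eq:step}
  \rms{\xx_r-\xx_j-\gamma(j-r)\nabla f(\xx_r)}\le h(D+\nu),
\end{equation}
and by the triangle inequality and $Lh\le\frac18$,
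\begin{equation}\label{eq:drift}
  D\le Lh\,(G+D+\nu)\le\tfrac18(M+\nu).
\end{equation}
Now take expectations in \eqref{eq:descent} with $\xx=\xx_r$. If $k<K$, use
$\yy=\xx_{r+\tau}$ and \eqref{eq:step}. If $k=K$, use
$\yy=\xx_r-h\nabla f(\xx_r)$, for which the last term of \eqref{eq:descent}
vanishes and $f(\yy)\ge f^\star$. In both cases
$2\Delta_k/h\ge G^2-(D+\nu)^2$. Factoring and applying \eqref{eq:drift},
\begin{equation}\label{eq:squares}
  \frac{2\Delta_k}{h}
  \ge(M+\nu)(M-\nu-2D)
  \ge M^2-\nu^2-\tfrac14(M+\nu)^2
  \ge\tfrac12M^2-\tfrac32\nu^2 ,
\end{equation}
where the last step is $(M+\nu)^2\le2M^2+2\nu^2$. Thus
$M^2\le4\Delta_k/h+3\nu^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Sum Lemma~\ref{lem:main} over $t=0,\dots,T$. Each $\Delta_k$ with $k<K$ occurs
exactly $\tau$ times, and $\Delta_K\ge0$ occurs at most $\tau$ times. Since
$\Delta_0+\dots+\Delta_K=F_0$,
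\[
  \sum_{t=0}^T\E\norm{\nabla f(\xx_t)}^2
  \le\frac{4\tau F_0}{h}+3(T+1)\nu^2 ,
\]
which is \eqref{eq:main}. Finally, if
$\tau=\lfloor1/(8\sqrt3L\gamma)\rfloor\ge1$, then $L\gamma\tau\le\frac18$ and
$\tau\ge1/(16\sqrt3L\gamma)$, so $3/\tau^2\le2304\,L^2\gamma^2$. \qed

\section{Proofs of the bounds in Table~\ref{tab:sigmas}}\label{app:table}

These bounds are needed only for the special cases, and the arguments follow
\citet{koloskova24}. Fix $\xx$ and let $\uu_i=\nabla f_i(\xx)-\nabla f(\xx)$.
Definition~\ref{def:sigma} concerns a sum of at most $\tau$ consecutive terms
$\uu_{i_s}$. We have $\sum_{i=1}^n\uu_i=\mathbf 0$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:subset}
  \Big\lVert\sum_{i\in S}\uu_i\Big\rVert^2\le|S|\,n\ssgd^2
  \qquad\text{for every } S\subseteq[n].
\end{equation}

\paragraph{SGD.}
The terms have mean zero and are independent of each other and of the past.
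Their second moments therefore add, to at most $\tau\ssgd^2$.

\paragraph{Incremental Gradient and Single Shuffle.}
Any $n$ consecutive terms sum to zero. Deleting such groups leaves at most
$\min\{\tau,n\}$ terms with distinct indices, and \eqref{eq:subset} applies to
every realization.

\paragraph{Random Reshuffling.}
Deleting complete epochs leaves parts of at most two epochs, each with at most
$\min\{\tau,n\}$ distinct indices. Apply \eqref{eq:subset} to each part and use
the triangle inequality.

\paragraph{Single function.}
The sum is $m\uu_1$ for some $m\le\tau$, and its squared norm is at most
$\tau^2\sone^2$.

\end{document}
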